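# A Representation Theorem for the Flag Ordering of Equivalence Classes of AMP Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An AMP Markov equivalence class of chain graphs splits into strong equivalence classes, which are partially ordered by their flags. Roverato and Studený showed that this *flag ordering* has a least element. We describe the whole ordering, for every AMP equivalence class. First, the graphs in the class are exactly the sign patterns of one convex cone, given by inequalities on triples of nodes. Second, the class has a *precedence graph*, computable in polynomial time, whose vertices are the triplex edges that occur both as arrows and as lines. A set of these edges can be undirected simultaneously if and only if it induces no directed cycle through a strict link. An explicit closure operation then yields all strong equivalence classes. For triangle-free underlying graphs we prove a converse: the flag orderings are exactly the families of acyclic vertex sets of digraphs. Finding an equivalent graph with at most $k$ non-invariant triplex arrows turns out to be NP-hard, but fixed-parameter tractable in $k$ for all underlying graphs.

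**Keywords:** chain graph, AMP Markov equivalence, strong equivalence, flag ordering, convex cone, precedence graph

## 1. Introduction

This paper concerns the set of all chain graphs that describe one statistical model under the AMP interpretation of Andersson, Madigan and Perlman (2001). Conditional independence cannot distinguish these graphs. To know what it reveals about an underlying structure, one therefore needs to know how they can differ from each other.

For acyclic directed graphs the answer is classical. The members of a class are obtained by orienting the chordal components of the essential graph independently, without creating directed cycles or immoralities (Andersson et al., 1997). This description underlies polynomial-time counting and sampling (Wienöbst et al., 2023). Under the LWF interpretation of chain graphs, all edges that can be undirected at all can be undirected together, and doing so gives the largest chain graph (Frydenberg, 1990).

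The AMP case is harder, because replacing one arrow with a line may require or prevent the replacement of another. Andersson and Perlman (2006) characterized the AMP essential graph. Roverato and Studený (2006) divided each class into *strong equivalence classes*, introduced the *flag ordering* between these, and used its least element to define the largest deflagged graph. Sonntag and Peña (2015) showed that equivalent graphs are connected by feasible splits and mergings. Peña (2018) gave an algorithm deciding whether a single edge is the same throughout the class. These results provide representatives, local moves and information on individual edges. Our aim is to describe which combinations of changes are possible.

We prove the following.

1. Every AMP equivalence class is the set of sign patterns of an explicit convex cone (Theorem 3).

2. For every class, the flag ordering is isomorphic to the family of closed, consistent vertex sets of a *precedence graph* (Theorem 6). This is the main result. Minimal sets of incompatible flags can be arbitrarily large, but each is explained by one cycle of precedence relations between pairs.

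3. A finite ordered set is the flag ordering of a class with triangle-free underlying graph if and only if it is isomorphic to the family of acyclic vertex sets of a digraph (Theorem 9).

4. Minimizing the number of non-invariant triplex arrows in a representative is NP-hard, but fixed-parameter tractable (Corollary 10). Unless NP = RP, AMP equivalence classes admit neither efficient approximate counting nor efficient almost uniform sampling (Corollary 11).

Section 2 fixes the terminology and Section 3 collects the known results that we use. Section 4 presents the representation, Section 5 treats triangle-free graphs, and Section 6 draws the algorithmic consequences. Section 7 concludes. The proof of the main theorem is in the Appendix.

## 2. Basic Concepts

A *hybrid graph* over a finite set $N$ of $n$ nodes has at most one edge between two distinct nodes. The edge is an *arrow* $u\to v$ or a *line* $u - v$. Replacing all arrows with lines gives the *underlying graph*. The subgraph of $G$ induced by $A\subseteq N$ is $G_A$.

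A *step* is an ordered pair $(u,v)$ of adjacent nodes. It is *descending* in $G$ if $u\to v$ or $u - v$ in $G$. If a walk of descending steps, possibly of length zero, leads from $u$ to $v$, then $u$ is an *ancestor* of $v$ and $v$ is a *descendant* of $u$. The set of ancestors of nodes in $A$ is $\mathrm{an}_G(A)$.

A *chain graph* (CG) is a hybrid graph in which no closed descending walk contains an arrow. Its *components* are the maximal sets connected by lines. Every edge within a component is a line, and a descending walk with both ends in a component stays in it. The components can be listed as a *chain* $C_1,\dots,C_m$ in which all arrows point forward. A component is *terminal* if no arrow leaves it.

A *vee* $(a,c,b)$ consists of two distinct non-adjacent *ends* $a,b$ and a *centre* $c$ adjacent to both. It is a *triplex* in $G$ if $(a,c)$ and $(b,c)$ are descending and at least one of them is an arrow. Thus a triplex is an *immorality* $a\to c\leftarrow b$ or a *flag*, $a\to c - b$ or $a - c\leftarrow b$. Every other vee is called *plain*.

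We also use auxiliary *digraphs*, whose elements are called *vertices* and *links*. They have no loops, but may have two opposite links, which form a directed cycle. A *block* of a digraph is a maximal set of mutually reachable vertices. It may be a single vertex.

## 3. AMP Equivalence Classes

### 3.1 Graphical Characterization

Two CGs are AMP Markov equivalent if and only if they have the same underlying graph and the same vees are triplexes in both (Andersson et al., 2001, Theorem 5). From now on $\mathbb H$ is an AMP equivalence class, its graphs are called *members*, and $U$ is their underlying graph.

The following rules hold in every member. They are immediate from the definitions, and are of the kind used in orientation procedures since Meek (1995).

- **(R1)** If $(a,c,b)$ is a triplex, then $(a,c)$ and $(b,c)$ are descending.
- **(R2)** If $(a,c,b)$ is plain and $(a,c)$ is descending, then $(c,b)$ is descending.
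- **(R3)** If $u$ is an ancestor of an adjacent node $v$, then $(u,v)$ is descending.
- **(R4)** If $(a,c,b)$ is plain, then $(c,a)$ or $(c,b)$ is descending.

### 3.2 Strong Equivalence and the Flag Ordering

The following concepts and results are due to Roverato and Studený (2006). Two members are *strongly equivalent* if they have the same immoralities and the same flags. One strong equivalence class is *flag larger* than another if each of its arrows that belongs to a triplex is also an arrow in the other. This ordering has a least element, whose graphs are called *deflagged* (their Proposition 6). One of these, the *largest deflagged graph* $H^\downarrow$, has only arrows that occur in all deflagged graphs (their Corollary 13).

**Definition 1** *(movable arc)*
A *triplex arc* is a step $(a,c)$ such that $(a,c,b)$ is a triplex for some $b$. It is *movable* if it is an arrow in some member and a line in another. The set of movable arcs is denoted by $E$. We write $e=(a_e,c_e)$ and call $a_e$ the *tail* and $c_e$ the *head* of $e$. For $G\in\mathbb H$, put
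$$\Lambda(G)=\{e\in E:\ e \text{ is a line in } G\}.$$

By (R1), a triplex arc is never reversed. Hence two members are strongly equivalent exactly when they have the same value of $\Lambda$, and the flag ordering is inclusion between these values. Our task is to determine the range of $\Lambda$.

## 4. Representation of the Flag Ordering

### 4.1 The Cone of an Equivalence Class

For $h\in\mathbb R^N$, let $G[h]$ be obtained from $U$ by drawing $u\to v$ if $h(u)<h(v)$ and $u - v$ if $h(u)=h(v)$. This is always a CG. The construction is the usual one for graphic hyperplane arrangements (Greene and Zaslavsky, 1983).

**Definition 2** *(cone of a class)*
The cone $K$ of $\mathbb H$ is the set of $h\in\mathbb R^N$ satisfying
$$h(a)\le h(c),\quad h(b)\le h(c),\quad h(a)+h(b)<2h(c)\qquad\text{for every triplex }(a,c,b), \tag{1}$$
$$h(a)+h(b)\ge 2h(c)\qquad\text{for every plain vee }(a,c,b). \tag{2}$$

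**Theorem 3** *For every AMP equivalence class, $\mathbb H=\{G[h]:h\in K\}$.*

**Proof** Let $h\in K$. By (1), each triplex of $\mathbb H$ is a triplex of $G[h]$. Every triplex $(a,c,b)$ of $G[h]$ satisfies $h(a)+h(b)<2h(c)$, so by (2) there are no others.

Conversely, let $C_1,\dots,C_m$ be any chain for a member $G$, and put $h=2^i$ on $C_i$. Then $G[h]=G$ and (1) holds. A plain vee either consists of two lines, giving equality in (2), or has an arrow out of its centre, say $c\to a$. In that case $h(a)\ge 2h(c)$ and $h(b)>0$. ∎

The set $K$ is closed under addition, and
$$\Lambda(G[h+h'])=\Lambda(G[h])\cap\Lambda(G[h'])\qquad\text{for } h,h'\in K.$$
So the flag ordering is a meet semi-lattice, and a member $G$ is deflagged if and only if $\Lambda(G)=\emptyset$.

For small $\varepsilon>0$, the graph $G[h+\varepsilon h']$ is the combination of two members considered in Lemma 4 of Andersson et al. (2001). No analogue of Theorem 3 holds in the LWF case, where this operation turns the equivalent graphs $a\to c - b$ and $a\leftarrow c\leftarrow b$ into an immorality.

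### 4.2 Precedence Graph

For $e\in E$, let $\mathbb H_e$ be the set of members in which $e$ is a line. Let $\mathbb F$ be $\mathbb H$ or some $\mathbb H_e$. A step or a walk is *forced in* $\mathbb F$ if it is descending in every graph of $\mathbb F$.

Let $M(e)$ be the set of nodes reachable from $c_e$ by walks forced in $\mathbb H_e$. It contains $c_e$ and $a_e$. For $Y\subseteq E$, put
$$M(Y)=\bigcup_{e\in Y}M(e),\qquad L(Y)=\bigcap_{G\in\mathbb H}\mathrm{an}_G(\{c_e:e\in Y\}).$$

**Definition 4** *(precedence graph)*
The *precedence graph* $\Delta$ of $\mathbb H$ has vertex set $E$. For $e\ne f$, it has a link from $e$ to $f$ if $c_f\in M(e)$. The link is *weak* if $e$ and $f$ are lines in one component of some member, and *strict* otherwise.

**Definition 5** *(consistent set, closure)*
A set $X\subseteq E$ is *consistent* if no directed cycle of the induced digraph $\Delta_X$ contains a strict link. Its *closure* is then
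$$\mathrm{cl}(X)=\{f\in E:\ a_f\in M(Y)\text{ and }c_f\in L(Y)\text{ for some block }Y\text{ of }\Delta_X\}.$$
Clearly $X\subseteq \mathrm{cl}(X)$. We call $X$ *closed* if equality holds.

### 4.3 Representation Theorem

**Theorem 6** *Let $\mathbb H$ be any AMP equivalence class and $X\subseteq E$.*

*(i) There is a member $G$ with $X\subseteq\Lambda(G)$ if and only if $X$ is consistent.*

*(ii) In that case every such member satisfies $\mathrm{cl}(X)\subseteq\Lambda(G)$. There is one with $\Lambda(G)=\mathrm{cl}(X)$ in which two arcs of $X$ share a component exactly when they share a block of $\Delta_X$.*

*Consequently, $\Lambda$ is an isomorphism from the flag ordering onto the closed consistent subsets of $E$, ordered by inclusion.*

The proof is in the Appendix. The substantial point is that consistency is sufficient. New lines create descending paths, these force further steps by (R3), and those propagate by (R2). The theorem says that this process never produces an obstruction beyond the cycles of $\Delta$.

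As an example, take the class of the graph with the line $a - a'$, arrows from each of $a,a'$ to each of $c,c'$, and arrows $b\to c$ and $b'\to c'$. All six arrows are movable. For $e=(a,c)$ and $f=(a',c')$ one finds $M(e)=\{a,c,c'\}$ and $M(f)=\{a',c,c'\}$, with weak links in both directions. The sets $\{e\}$ and $\{f\}$ are closed, whereas $\mathrm{cl}(\{e,f\})$ consists of all four arcs from $\{a,a'\}$ to $\{c,c'\}$. The ten closed subsets of this set form the face lattice of a square. In contrast, $e$ and $(b,c)$ are joined by strict links in both directions and exclude each other.

Theorem 6 also shows that the flag ordering has more structure than a general meet semi-lattice.

**Corollary 7** *The subsets of size at most two of a seven-element set form a meet semi-lattice that is not the flag ordering of any AMP equivalence class.*

**Proof** Suppose it is. From the closed set of each of the seven atoms choose one arc. Its closure is that closed set, by minimality. Thus every pair of the chosen arcs is consistent and no triple is. Each triple therefore carries a directed 3-cycle with a strict link, and every strict link is one-way, meaning that its reverse is absent.

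By the existence of these 3-cycles, each of the seven vertices has at most one outgoing and at most one incoming one-way link. A fixed vertex is thus joined to four others by two-way links. Any two of these four must be joined by a strict link. This gives six one-way links among four vertices, although there can be at most four. ∎

### 4.4 Computing the Representation

**Proposition 8** *Given any member of $\mathbb H$, one can compute $E$ and $\Delta$ in polynomial time. The same holds for the closure of a given consistent set $X$ and for a member $G$ with $\Lambda(G)=\mathrm{cl}(X)$. The strong equivalence classes can be listed with polynomial delay.*

**Proof** Add to (1) and (2) any conditions of the form $h(u)=h(v)$ or $h(u)<h(v)$. The system is homogeneous, so strict inequalities can be replaced with gaps of at least one, and linear programming solves it in polynomial time.

By Theorem 3, such systems decide whether an arc is movable and whether a step is forced in $\mathbb H_e$. A link from $e$ to $f$ is weak exactly when $h$ can be constant on the ends of $e$ and $f$. Further, $v\notin L(Y)$ exactly when $h(v)>h(c_e)$ can hold for all $e\in Y$ together, since the ancestors of a set can be placed first in a chain. A member with a prescribed value of $\Lambda$ is found in the same way. For the listing, decide for one arc after another whether it is a line or an arrow, and discard infeasible branches. ∎

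## 5. Triangle-Free Underlying Graphs

For a digraph $\Gamma$, let $\mathcal A(\Gamma)$ be the family of vertex sets that induce no directed cycle, ordered by inclusion.

**Theorem 9** *A finite ordered set is isomorphic to the flag ordering of an AMP equivalence class with triangle-free underlying graph if and only if it is isomorphic to $\mathcal A(\Gamma)$ for some digraph $\Gamma$. Given $\Gamma$, one can construct in polynomial time a member of such a class in which every edge belongs to a triplex and the movable arcs are the vertices of $\Gamma$. For this class, $\Lambda$ is a bijection from the members onto $\mathcal A(\Gamma)$.*

**Proof** Let $U$ be triangle-free, so that any two nodes adjacent to a third are the ends of a vee.

*Step 1: the ends of a movable arc.* Let $e=(a,c)\in E$, let $(a,c,b)$ be a triplex and let $G\in\mathbb H_e$. The step $(c,a)$ is not forced in $\mathbb H$. Hence no arrow points to $a$ in $G$, since a flag $p\to a - c$ would force that step. Also, $e$ is the only line at $c$ in $G$. Indeed, another line $c - u$ would give the flag $b\to c - u$, which forces $(u,c)$, and the plain vee $(u,c,a)$ would then force $(c,a)$.

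It follows that replacing $e$ with $a\to c$ yields a CG with the same triplexes. Do this successively for all arcs in $\Lambda(G)$. Their heads receive arrows in $G$, so none of them is $a$. We obtain a deflagged graph with no arrow into $a$. Therefore $H^\downarrow$ has no arrow into the tail of any movable arc.

*Step 2: the digraph.* Let $H$ be any deflagged member with this last property. A line of $H$ that belongs to a triplex is not movable, so it is a line in every member. By Step 1, the head of a movable arc thus has no line in $H$.

Define $\Gamma_H$ on $E$ by linking $e$ to $f$ if $H$ has an arrow $b\to c_f$ such that $b\ne a_f$ and $b$ is a descendant of $a_e$ in $H$. We show that the range of $\Lambda$ is $\mathcal A(\Gamma_H)$.

Let $G\in\mathbb H_e$. A path from $a_e$ that is descending in $H$ is also descending in $G$. Its first step is descending by Step 1. At an inner node, either the vee is plain and (R2) applies, or it is a triplex and the next edge is a line in every member. Suppose that $e$ is linked to $f$ and both are in $\Lambda(G)$. The triplex $(a_f,c_f,b)$ gives $b\to c_f$ in $G$, so the component of $f$ comes strictly after that of $e$ in any chain. Hence $\Gamma_H$ has no loops and $\Lambda(G)\in\mathcal A(\Gamma_H)$.

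Conversely, let $X\in\mathcal A(\Gamma_H)$, and obtain $H_X$ from $H$ by turning the arcs of $X$ into lines. Two arcs with a common head are linked in both directions, so the heads in $X$ are distinct. Heads have no lines in $H$ and tails receive no arrows, so $H_X$ has the same triplexes as $H$.

Suppose that $H_X$ has a descending cycle containing an arrow. As $H$ is a CG, the cycle traverses some arcs of $X$ from head to tail. Let these be $e_1,\dots,e_r$, in cyclic order. The part from $a_{e_i}$ to $c_{e_{i+1}}$ is descending in $H$ and ends with an arrow from a node other than $a_{e_{i+1}}$. So $e_i$ is linked to $e_{i+1}$ for all $i$ modulo $r$, a contradiction. Thus $H_X$ is a member with $\Lambda(H_X)=X$.

*Step 3: realization.* Given $\Gamma$, construct $H$ as follows. For each vertex $v$, take an arrow $a_v\to c_v$. For each link from $u$ to $v$, take three new nodes $k,k',k''$ and the edges
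$$a_u\to k\to c_v,\qquad k' - k - k''.$$
If $v$ has no incoming link, add one such configuration with a new node in place of $a_u$. Then $H$ is a CG without triangles, and each edge belongs to a triplex.

By (R1) and (R2), both edges of $k' - k - k''$ are lines in every member. So $a_u\to k$ occurs in every member, and the plain vee $(a_u,k,c_v)$ shows the same for $k\to c_v$. Turning one arrow $a_v\to c_v$ into a line gives a member, because $\Gamma$ has no loops. Thus these arrows are the movable arcs, $H$ is deflagged and no tail receives an arrow. Step 2 applies, and $\Gamma_H=\Gamma$. Since all edges belong to triplexes, each strong equivalence class is a single graph. ∎

Taking $\Gamma$ to be a directed cycle of length $r$ gives $r$ arcs of which any $r-1$, but not all, can be lines together. The cycles in Theorem 6 therefore cannot be restricted to any bounded length.

## 6. Informative Representatives and Sampling

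Call an arrow *invariant* if it occurs in every member. Roverato and Studený (2006, Section 7) argued that a representative used for causal discovery should show non-invariant edges as lines, and observed that this cannot always be achieved. The non-invariant triplex arrows of a member $G$ are the arcs of $E\setminus\Lambda(G)$. The representation tells us how hard it is to minimize their number.

**Corollary 10** *Given a CG and an integer $k$, it is NP-complete to decide whether some AMP equivalent CG has at most $k$ non-invariant triplex arrows, even for triangle-free underlying graphs. For arbitrary underlying graphs, such a CG can be found, if it exists, in time $2^{O(k^3)}n^{O(1)}$.*

**Proof** Membership in NP follows from Proposition 8. For the classes constructed in Theorem 9, the question is whether deleting at most $k$ vertices makes $\Gamma$ acyclic. This is NP-hard (Karp, 1972).

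In general, Theorem 6 turns the problem into that of deleting at most $k$ vertices of $\Delta$ so that no directed cycle through a strict link remains. Replace each strict link with $k+1$ parallel paths of length two and mark their middle vertices. Deleting marked vertices does not help, as one of the parallel paths always survives. We thus need at most $k$ vertices meeting every directed cycle through a marked vertex. Chitnis et al. (2015) solve this problem in time $2^{O(k^3)}$ times a polynomial in the size of the digraph. Proposition 8 then supplies the CG. ∎

**Corollary 11** *Unless NP = RP, AMP equivalence classes admit no fully polynomial randomized approximation scheme for their size and no fully polynomial almost uniform sampler. This holds even for triangle-free underlying graphs of maximum degree seven.*

**Proof** Take an undirected graph of maximum degree six and replace each edge with two opposite links. The acyclic sets are then its independent sets. By Theorem 9 they correspond bijectively to the members of a class whose underlying graph has maximum degree at most seven. Unless NP = RP, there is no such approximation scheme for the number of independent sets in graphs of maximum degree six (Sly, 2010). A sampler would provide one by self-reducibility (Jerrum et al., 1986). ∎

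## 7. Conclusions

The strong equivalence classes within an AMP equivalence class are the closed consistent sets of its precedence graph. Any proposed combination of flags is either realized by an equivalent chain graph or refuted by one cycle. The largest deflagged graph represents the empty set in this description.

For triangle-free underlying graphs, Theorem 9 identifies the possible flag orderings up to isomorphism. For general underlying graphs we have not obtained such an abstract characterization. Theorem 6 represents each ordering, the example shows that new orderings occur, and Corollary 7 shows that some semi-lattices do not. It also remains open whether the algorithm of Corollary 10 extends to minimizing the number of all non-invariant arrows, including those outside triplexes.

## Appendix A. Proofs

### Proof of Theorem 6

We first construct sets of nodes that contain all of $M(f)$ as soon as they contain the head of a suitable arc $f$ (Facts 1–5). We then take a graph in which the arcs of $X$ are lines but triplexes may have collapsed, and split its components as far as possible (Facts 6 and 7). The sets from the first part show that no collapsed triplex remains.

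**Fact 1** *Let $e,f\in E$, possibly equal, be lines in one component of some member. Among such members let $G$ have the fewest lines, and let $Q$ be its component containing $e$ and $f$. Then every line of $G$ outside $Q$ is a line in every member. If $e=f$, every line of $G$ is a line throughout $\mathbb H_e$.*

**Proof** Let $C$ be a component of $G$ and $G'$ a member. Replacing $G_C$ with $G'_C$ gives a CG, and we claim that it is a member. A vee inside $C$ is as in $G'$. The only other vees whose status could change are $(p,v,u)$ with $v,u\in C$ and $p\notin C$. If $v\to p$, the vee stays plain. If $p\to v$, it is a flag in $G$, so $(u,v)$ is descending in $G'$ and the vee stays a triplex.

If either assertion failed, such a replacement would reduce the number of lines while keeping $e$ and $f$ as lines in one component. ∎

Let $\mathbb F$ be $\mathbb H$ or some $\mathbb H_e$. Call $Z\subseteq N$ *sealed for* $\mathbb F$ if no step leaving $Z$ is forced in $\mathbb F$ and every step entering $Z$ is forced in $\mathbb F$.

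**Fact 2** *(a) If $Z$ is sealed, there is a member in which $Z$ contains all its descendants.*

*(b) Let $Z$ be the set of nodes reachable from $W\subseteq N$ by walks forced in $\mathbb F$. If every step from $N\setminus Z$ to $W$ is forced in $\mathbb F$, then $Z$ is sealed for $\mathbb F$.*

**Proof** (a) For each step $(p,v)$ entering $Z$, its reverse is not forced. So there is $h\in K$ with $G[h]\in\mathbb F$ and $h(p)<h(v)$. Each of these functions is non-decreasing along all entering steps. Their sum lies in $K$ and increases strictly along all of them. If there is no entering step, any member will do.

(b) No forced step leaves $Z$. Let $p\notin Z$ be adjacent to $v\in Z$. Take a forced walk $v_0,\dots,v_r=v$ with $v_0\in W$, and let $v_i$ be its first node adjacent to $p$. If $i=0$, then $(p,v_i)$ is forced by assumption. If $i>0$, some graph of $\mathbb F$ has $p\to v_i$, because $p\notin Z$. Then $(v_{i-1},v_i,p)$ is a triplex, and again $(p,v_i)$ is forced. By (R3), so is $(p,v)$. ∎

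We use two constructions besides $M(e)$.

- For non-adjacent $x,z$, let $W_{xz}$ be the set of centres of triplexes with ends $x,z$. Let $Z_{xz}$ be the set reachable from $W_{xz}$ by walks forced in $\mathbb H$.
- For $e\in E$ and $z\notin M(e)$, let $W^e_z$ be the set of nodes $w'$ such that $(z,w,w')$ is a plain vee for some $w\in M(e)$. Let $Z^e_z$ be the set reachable from $W^e_z$ by walks forced in $\mathbb H_e$.

**Fact 3** *(a) $M(e)$ is sealed for $\mathbb H_e$.*

*(b) $Z_{xz}$ is sealed for $\mathbb H$ and does not contain both $x$ and $z$.*

*(c) $Z^e_z$ is sealed for $\mathbb H_e$, and $Z^e_z\subseteq M(e)\setminus\{c_e\}$.*

**Proof** We check the assumption of Fact 2(b). In each case, $p$ is a node outside the set in question and adjacent to a starting node. Some graph of the relevant family then has an arrow from $p$ to that node.

(a) Write $e=(a,c)$, with a triplex $(a,c,b)$, and take $G\in\mathbb H_e$ with $p\to c$. If $p=b$, or if $p$ is non-adjacent to $a$ or to $b$, then $(p,c)$ is a triplex arc. Otherwise $p\to a$ in $G$, so $(a,p,b)$ is plain. Then (R4), (R1) and (R3) force $(p,c)$.

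(b) Let $p\to y$ in some member, where $y\in W_{xz}$. If $p\in\{x,z\}$, or if $p$ is non-adjacent to one of them, then $(p,y)$ is a triplex arc. Otherwise $(x,p,z)$ is a vee, which is plain since $p\notin W_{xz}$. As before, $(p,y)$ is forced.

Suppose that forced walks led from $y\in W_{xz}$ to $x$ and from $y'\in W_{xz}$ to $z$. With $(x,y')$ and $(z,y)$ they would form a closed descending walk. The triplex $(x,y,z)$ would lie in one component, which is impossible.

(c) Here "forced" refers to $\mathbb H_e$. Let $(z,w,w')$ be plain with $w\in M(e)$. By (a), $(z,w)$ is forced, and by (R2) so is $(w,w')$. Hence $Z^e_z\subseteq M(e)$. If a forced walk led from $w'$ to $c_e$, it would continue to $w$. Then $(w',w)$ would be forced by (R3) and $(w,z)$ by (R2), contrary to $z\notin M(e)$. Thus $c_e\notin Z^e_z$.

Now let $p\notin Z^e_z$, with $p\to w'$ in some graph of $\mathbb H_e$. Note that $p\neq z$. If $p=w$, we already know that $(p,w')$ is forced. Otherwise there are three cases.

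- If $p$ is not adjacent to $w$, then $(w,w',p)$ is a triplex.
- If $p$ is adjacent to $w$ but not to $z$, then $(z,w,p)$ is a triplex, since $p\notin W^e_z$. So the walk $p,w,w'$ is forced.
- If $p$ is adjacent to both, then $(z,p,w')$ is plain. By (R4), in every graph of $\mathbb H_e$ either $(p,w')$ or the walk $p,z,w,w'$ is descending.

In each case $(p,w')$ is forced, by (R1) or (R3). ∎

**Fact 4** *Suppose that $e,f\in E$ are lines in one component of some member, that $z\notin M(e)\cup M(f)$, and that $c_f\in Z^e_z$. Then $M(f)\subseteq Z^e_z$.*

**Proof** Put $Z=Z^e_z$ and take $G$ and $Q$ from Fact 1. All vees inside $Q$ are plain. If the claim fails, some step $(v,p)$ forced in $\mathbb H_f$ has $v\in M(f)\cap Z$ and $p\notin Z$. By Fact 3(c), $(p,v)$ is forced in $\mathbb H_e$, so $v - p$ in $G$. This edge is not a line in every member, because $(v,p)$ is not forced in $\mathbb H_e$. Hence $v,p\in Q$.

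There is a walk
$$c_e,\dots,w,v_0,\dots,v_r=v$$
forced in $\mathbb H_e$, with $(z,w,v_0)$ plain and $v_0,\dots,v_r\in Z$. Both its ends are in $Q$, so it lies in $Q$. In $G$ the step $(z,w)$ is descending by Fact 3(a), and $(w,z)$ is descending by (R2). So $z\in Q$ too.

No $v_i$ is adjacent to $z$. Otherwise the first such node has $i>0$, and (R2) forces $(v_i,z)$ in $\mathbb H_e$, contrary to $z\notin M(e)$.

We claim that $p$ is adjacent to $z$. The first $v_i$ adjacent to $p$ must be $v_0$, since otherwise (R2) gives $p\in Z$. In particular $p\ne z$. If $p=w$, the claim holds. If not, $p$ is adjacent to $w$, again by (R2). Were it not adjacent to $z$, the plain vee $(z,w,p)$ would put $p$ in $W^e_z$. This proves the claim.

Thus $(v,p,z)$ is a vee inside $Q$. By (R2), $(p,z)$ is forced in $\mathbb H_f$, so $z\in M(f)$. This is a contradiction. ∎

**Fact 5** *Let $f\in E$ with $c_f\in Z_{xz}$. Suppose that the component of $f$ contains $x$ in some $G^x\in\mathbb H_f$ and contains $z$ in some $G^z\in\mathbb H_f$. Then $M(f)\subseteq Z_{xz}$.*

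**Proof** Otherwise a step $(v,p)$ forced in $\mathbb H_f$ leaves $Z_{xz}$. By Fact 3(b), this edge is a line throughout $\mathbb H_f$, but not throughout $\mathbb H$. By Fact 1 with $e=f$, the nodes $c_f$ and $p$ are connected by edges that are lines throughout $\mathbb H_f$.

Take a walk forced in $\mathbb H$ from some $y\in W_{xz}$ to $c_f$. Since $(x,y)$ and $(z,y)$ are forced, it lies in the component of $f$ in both $G^x$ and $G^z$. Together we obtain a walk from $y$ to $p$ whose edges are lines of that component in both graphs.

We show that all its nodes are in $W_{xz}$. Let $u\in W_{xz}$ be followed by $u'$. The triplex $(x,u,z)$ has the form $x - u\leftarrow z$ in $G^x$ and $x\to u - z$ in $G^z$. Hence $u'\notin\{x,z\}$. If $u'$ were not adjacent to $z$, the vee $(z,u,u')$ would be a flag in $G^x$ and plain in $G^z$. So $u'$ is adjacent to $z$, and by symmetry to $x$. Then $x - u'\leftarrow z$ in $G^x$, that is, $u'\in W_{xz}$. In particular $p\in W_{xz}$, a contradiction. ∎

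Call a CG with underlying graph $U$ *relaxed* if all its triplexes are triplexes of $\mathbb H$ and every triplex arc of $\mathbb H$ is descending in it. A relaxed graph is a member if and only if no triplex of $\mathbb H$ lies inside one of its components.

Fix $X\subseteq E$. The graph $U$ itself is relaxed. Among the relaxed graphs in which all arcs of $X$ are lines, let $G^\circ$ have the fewest lines. Let $C$ be any component of $G^\circ$, and let $Y$ be the set of arcs of $X$ inside $C$.

The next argument splits off a terminal part of $C$. The same idea appears in the feasible splits of Sonntag and Peña (2015) and in the algorithm of Bodirsky and Kára (2010) for temporal constraints.

**Fact 6** *Let $T$ be a non-empty proper subset of $C$. Suppose that no triplex arc goes from $T$ to $C\setminus T$ and no arc of $Y$ goes from $C\setminus T$ to $T$. Then $\mathbb H$ has a plain vee $(z,w,w')$ inside $C$ with $z\notin T$ and $w\in T$.*

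**Proof** In $G^\circ$, direct all lines between $C\setminus T$ and $T$ towards $T$. The result is a CG with fewer lines, in which all triplex arcs are descending and all arcs of $X$ are lines. By minimality it is not relaxed, so some plain vee of $\mathbb H$ has become a triplex. The centre of that vee lies in $T$. An end outside $C$ would send an arrow to the centre already in $G^\circ$, and the vee would be a triplex there. So both ends are in $C$. As a triplex contains an arrow, one of them is outside $T$. ∎

**Fact 7** *If $Y=\emptyset$, all edges inside $C$ are lines in every member. If $Y\ne\emptyset$, then $C\subseteq L(Y)$, and every sealed set that meets $C$ contains the head of an arc of $Y$.*

**Proof** Let $G$ be a member and $T$ a terminal component of $G_C$. Suppose that $T\ne C$ and that $T$ contains no head of an arc of $Y$. Then Fact 6 applies. Its vee has $z\to w$ and a descending step $(w',w)$ in $G$, so it is not plain, a contradiction.

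Hence $T$ equals $C$ or contains such a head. This proves the first assertion. It also gives $C\subseteq L(Y)$ when $Y\neq\emptyset$, because each node of $C$ is an ancestor of a terminal component of $G_C$. The last assertion now follows from Fact 2(a). ∎

**Fact 8** *If $X$ is consistent and $Y\ne\emptyset$, then $\Delta_Y$ has a single block and $C\subseteq M(Y)$.*

**Proof** Choose a block $Y'$ of $\Delta_Y$ that is left by no link of $\Delta_Y$. Each link within $Y'$ lies on a directed cycle and is therefore weak. Put $T=C\cap M(Y')$. This set is non-empty, and no triplex arc goes from $T$ to $C\setminus T$. An arc of $Y$ with its head in $T$ belongs to $Y'$, so its tail is in $T$ as well.

Suppose that $T\ne C$. Fact 6 gives a plain vee $(z,w,w')$ inside $C$ with $z\notin M(Y')$ and $w\in M(e)$ for some $e\in Y'$. Put
$$S=\{f\in Y:\ c_f\in Z^e_z\}.$$
The sealed set $Z^e_z$ contains $w'$, so $S\ne\emptyset$ by Fact 7. By Fact 3(c), $e\notin S$ and there is a link from $e$ to every $f\in S$. Thus $S\subseteq Y'$ and these links are weak. Fact 4 gives $M(f)\subseteq Z^e_z$ for all $f\in S$. So no link of $\Delta_Y$ leaves $S$, which is impossible for a non-empty proper subset of the block $Y'$.

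Hence $T=C$. All heads of arcs of $Y$ then lie in $M(Y')$, and so $Y=Y'$. ∎

**Fact 9** *If $X$ is consistent, then $G^\circ$ is a member.*

**Proof** Suppose that a triplex $(x,y,z)$ of $\mathbb H$ lies inside the component $C$. By Fact 7, $Y\neq\emptyset$ and the set
$$S=\{f\in Y:\ c_f\in Z_{xz}\}$$
is non-empty.

Let $f\in S$. By Fact 8, $x\in M(e)$ for some $e\in Y$. A walk forced in $\mathbb H$ leads from $x$ through $W_{xz}$ to $c_f$. So either $e=f$ or there is a link from $e$ to $f$, which is weak by Fact 8 and consistency. In both cases some member has $e$ and $f$ as lines in one component. That component contains $x$, which lies on a descending walk from $c_e$ to $c_f$. The same argument applies to $z$. Fact 5 now gives $M(f)\subseteq Z_{xz}$.

Thus no link of $\Delta_Y$ leaves $S$, and $S=Y$ by Fact 8. It follows that $x,z\in C\subseteq M(Y)\subseteq Z_{xz}$, which contradicts Fact 3(b). ∎

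We can now complete the proof of Theorem 6. Let $G$ be a member with $X\subseteq\Lambda(G)$. A link of $\Delta_X$ from $e$ to $f$ gives a descending walk from $c_e$ to $c_f$ in $G$. Hence every block of $\Delta_X$ lies in one component of $G$. All links on directed cycles of $\Delta_X$ are therefore weak, and $X$ is consistent. Together with Fact 9, this proves (i).

Suppose further that $B$ is a block of $\Delta_X$, that $a_f\in M(B)$ and that $c_f\in L(B)$. In $G$, a descending walk leads from the component containing $B$ to $a_f$, then to $c_f$, and back to that component. So $f$ is a line, and $\mathrm{cl}(X)\subseteq\Lambda(G)$.

Finally consider the member $G^\circ$. Every block of $\Delta_X$ lies in one of its components, so by Fact 8 the arcs of $X$ in a component, if there are any, form exactly one block. Let $f\in\Lambda(G^\circ)$ lie in the component $C$. Since $f$ is movable, Fact 7 shows that $C$ contains a block $Y$. Facts 7 and 8 give $C\subseteq M(Y)\cap L(Y)$, and therefore $f\in\mathrm{cl}(X)$. This proves (ii).

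By (ii), every closed consistent set is a value of $\Lambda$. Conversely, applying (i) and (ii) to $X=\Lambda(G)$ shows that every value of $\Lambda$ is consistent and closed. ∎
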